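# Pareto-Optimal Benders' Cuts for Capacitated Facility Location in Linear Time from a Solved Subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wentges (1996) gave a fast rule for strengthening the Benders' cuts of the capacitated facility location problem. He stated that its cuts are pareto-optimal if any one open facility can be closed without losing feasibility. Here this assumption is removed by a different rule. Suppose there are $m$ customers and $n\ge2$ sites whose total capacity exceeds the total demand. For every feasible location vector, and every convex combination of such vectors, an optimal primal-dual solution of the subproblem is turned into a tight cut in $O(mn)$ operations. The cut is pareto-optimal among all Benders' cuts and defines a facet of the epigraph of the LP value function. No core point, auxiliary linear program or nondegeneracy assumption is needed. The original rule is shown to fail on a degenerate instance. Finally, it is NP-hard to decide whether the original cut is pareto-optimal, and NP-hard to find a tight cut that is undominated among all inequalities valid at the feasible binary points.

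**Key Words:** Facility location, Benders' decomposition, Pareto-optimality, Facets, Computational complexity.

## 1 Introduction

Let customers $i\in I$ have demands $d_i>0$, and let sites $j\in J$ have capacities $s_j>0$ and fixed costs $f_j$. With unit shipping costs $c_{ij}$, the capacitated facility location problem reads

$$
(CFLP)\quad
\begin{cases}
\min\ \sum_j f_jy_j+\sum_{i,j}c_{ij}x_{ij},\\
\sum_j x_{ij}=d_i & \forall i\in I,\\
0\le x_{ij}\le d_iy_j & \forall i\in I,\ j\in J,\\
\sum_i x_{ij}\le s_jy_j & \forall j\in J,\\
y\in\{0,1\}^J.
\end{cases}
$$

Put $m=|I|$, $n=|J|$ and $D=\sum_i d_i$. The feasible location vectors form the set $P=\{y\in\{0,1\}^J:\sum_js_jy_j\ge D\}$. Throughout, $n\ge2$ and $\sum_js_j>D$ are assumed, since otherwise $P$ has at most one element.

The decomposition of [Benders 1962] fixes a location vector $\tilde y$, solves the remaining transportation problem and derives a cut from an optimal dual solution. There are usually many such solutions. [Magnanti and Wong 1981] select an undominated, or pareto-optimal, cut by a second linear program. That program needs a core point, i.e. a point in the relative interior of $\operatorname{conv}(P)$. [Papadakos 2008] simplifies the program, and [Sherali and Lunday 2013] replace it by a small perturbation of the subproblem. For uncapacitated network design, [Magnanti et al. 1986] solve it by flow methods. Facet-defining cuts can be obtained from cut-generating linear programs ([Conforti and Wolsey 2019], [Brandenberg and Stursberg 2019]), as can cuts that exploit integrality ([Fang et al. 2026a]).

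For $(CFLP)$ there are also direct rules. [Van Roy 1986] keeps the dual prices of the customers and optimizes the coefficients of the closed facilities by continuous knapsack problems. Such knapsack problems are also used in [Fischetti et al. 2016] and [Fang et al. 2026b]. The closest earlier work is [Wentges 1996], where the customer prices are raised first. Its Theorem 4.2 states that the resulting cut is pareto-optimal if $\tilde y$ is binary and its set $O$ of open facilities satisfies

$$(V^*)\qquad \sum_{j\in O\setminus\{h\}}s_j\ge D\quad\text{for all }h\in O.$$

This excludes every solution in which some open facility is needed to cover the demand.

The present paper gives a direct rule that needs no such assumption. Once the subproblem is solved, it returns a pareto-optimal cut for every $\tilde y\in\operatorname{conv}(P)$ in $O(mn)$ operations, which is linear in the size of the cost matrix. The cut also defines a facet of the epigraph of the LP value function. To my knowledge, these guarantees were previously obtainable for general $\tilde y$ only through an additional or perturbed linear program. The rule rests on the fact that optimal dual prices have a least element and, when bounded, a greatest one. This fact is classical and goes back to [Shapley and Shubik 1971] for assignment problems.

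Section 2 describes the cuts that are tight at $\tilde y$. Section 3 shows that Wentges' theorem can fail under degeneracy and presents the new algorithm. Section 4 proves the main theorem, which also covers certain side constraints, and recovers Wentges' theorem when the capacity prices are unique. Section 5 contains two hardness results that limit further improvement.

The following notation is used. For $\tilde y\in[0,1]^J$, the sets $O$, $F$ and $C$ contain the sites with $\tilde y_j=1$, $0<\tilde y_j<1$ and $\tilde y_j=0$, respectively. The incidence vector of $A\subseteq J$ is $\mathbf 1_A$. Further, $a^+=\max\{a,0\}$ and $\bar s_j=\min\{s_j,D\}$. Vectors are compared componentwise, and a minimum over the empty set is $\infty$.

## 2 Benders' Decomposition

The term $\sum_jf_jy_j$ is common to all cuts and is omitted. For $y\in[0,1]^J$, let $Q(y)$ be the least shipping cost subject to the constraints of $(CFLP)$ on $x$. This subproblem is feasible exactly on

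$$R=\Big\{y\in[0,1]^J:\sum_j\bar s_jy_j\ge D\Big\}\supseteq\operatorname{conv}(P).$$

Indeed, the constraints imply $\sum_ix_{ij}\le\bar s_jy_j$. Conversely, $x_{ij}=d_i\bar s_jy_j/\sum_k\bar s_ky_k$ is feasible for $y\in R$. The epigraph of the LP value function is the polyhedron

$$E=\{(y,\rho):y\in R,\ \rho\ge Q(y)\}.$$

A *Benders' cut* is an inequality

$$\rho\ge\sum_id_i\lambda_i-\sum_j\Big(s_j\mu_j+\sum_id_iv_{ij}\Big)y_j$$

with $\lambda_i-v_{ij}-\mu_j\le c_{ij}$ and $v,\mu\ge0$. As in [Van Roy 1986], $v$ and $\mu$ can be eliminated. Define

$$\varphi_j(\lambda,t)=s_jt+\sum_id_i(\lambda_i-c_{ij}-t)^+ .$$

By LP duality,

$$K_j(\lambda):=\min_{t\ge0}\varphi_j(\lambda,t)=\max\Big\{\sum_i(\lambda_i-c_{ij})\xi_i:\ 0\le\xi_i\le d_i,\ \sum_i\xi_i\le s_j\Big\}.\tag{1}$$

The function $K_j$ is nondecreasing in $\lambda$. The right-hand side of a Benders' cut is, for $y\ge0$, at most

$$g_\lambda(y):=\sum_id_i\lambda_i-\sum_jK_j(\lambda)y_j,$$

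and $\rho\ge g_\lambda(y)$ is itself a Benders' cut. It therefore suffices to consider the cuts $g_\lambda$. On $R$, the function $Q$ is the maximum of finitely many of them, because the dual polyhedron has finitely many vertices.

Let $\theta_j(\lambda)$ be the largest minimizer $t$ in (1). To describe it, rank the customers by decreasing $\lambda_i-c_{ij}$. Then $\theta_j(\lambda)$ is the positive part of the value at which the cumulative demand first reaches $s_j$, and it is $0$ if $s_j$ is never reached. Both $\theta_j(\lambda)$ and $K_j(\lambda)$ can be found in $O(m)$ operations by weighted selection ([Balas and Zemel 1980]).

Now fix $\tilde y\in R$ and an optimal solution $\tilde x$ of its subproblem. The cuts tight at $\tilde y$ belong to

$$\Lambda=\{\lambda:g_\lambda(\tilde y)=Q(\tilde y)\}.$$

**Proposition 2.1:** *A vector $\lambda$ lies in $\Lambda$ if and only if there are numbers $\mu_j$, $j\in O\cup F$, such that for all these $j$ and all $i\in I$*

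$$
\begin{cases}
\mu_j\ge0,\\
\mu_j\le0&\text{if }\sum_i\tilde x_{ij}<s_j\tilde y_j,\\
\lambda_i-\mu_j\ge c_{ij}&\text{if }\tilde x_{ij}>0,\\
\lambda_i-\mu_j\le c_{ij}&\text{if }\tilde x_{ij}<d_i\tilde y_j.
\end{cases}\tag{2}
$$

*Proof:* For $j\in O\cup F$, the vector $\xi^j=(\tilde x_{ij}/\tilde y_j)_{i\in I}$ is feasible for the knapsack problem in (1), and

$$Q(\tilde y)-g_\lambda(\tilde y)=\sum_{j\in O\cup F}\tilde y_j\Big(K_j(\lambda)-\sum_i(\lambda_i-c_{ij})\xi^j_i\Big).$$

Every summand is nonnegative. Hence $\lambda\in\Lambda$ if and only if every $\xi^j$ is optimal for its knapsack problem. The optimality conditions of these problems are (2). □

By complementary slackness, every optimal dual solution of the subproblem supplies a solution of (2).

## 3 Deriving the Cuts

**Definition 3.1** ([Magnanti and Wong 1981]): Let $Y\subseteq P$. A cut $\rho\ge g(y)$ *dominates* a cut $\rho\ge g'(y)$ on $Y$ if $g\ge g'$ on $Y$, with strict inequality at some point of $Y$. A Benders' cut is *pareto-optimal on $Y$* if no Benders' cut dominates it on $Y$. If no set is named, $Y=P$.

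Wentges' rules apply to binary $\tilde y$. They start from an optimal dual solution $(\tilde\lambda,\tilde\mu)$ of the ordinary transportation problem, which has only the open facilities and omits the bounds $x_{ij}\le d_i$. The numbers $\tilde\mu_j\ge0$ will be called *capacity prices*. Let $k_i\le z_i$ be the two smallest of the values $c_{ij}+\tilde\mu_j$, $j\in O$, so that $\tilde\lambda_i=k_i$. Put $z_i=\infty$ if $|O|=1$, and put $e_i=\min_{j\in C}(c_{ij}+\theta_j(\tilde\lambda))$. The rules choose

$$(W1)\quad\lambda_i=z_i,\qquad\qquad(W2)\quad\lambda_i=\max\{k_i,\min\{z_i,e_i\}\}.$$

Rule $(W1)$ is Algorithm 3.2 of [Wentges 1996] and requires $|O|\ge2$. Rule $(W2)$ is his Algorithm 3.3 with the smallest element taken in its step 2(ii).

Both rules return $g_\lambda$. For closed facilities, Van Roy's procedure gives $K_j(\lambda)$. For open facilities, the values $s_j\mu_j+\sum_id_iv_{ij}$ are at least $K_j(\lambda)$, and tightness at $\tilde y$ forces equality.

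Keeping $\tilde\mu$ fixed, as these rules do, is not always harmless.

**Example 3.1:** Let $d=(1,1)$, $s=(1,1,1)$, $\tilde y=(1,1,1)$ and

$$(c_{ij})=\begin{pmatrix}0&1&2\\1&0&2\end{pmatrix}.$$

Assumption $(V^*)$ holds, and $\tilde x_{11}=\tilde x_{22}=1$ is optimal. Add the usual fictitious customer who absorbs the unused capacity. Its three cells, together with $(1,1)$ and $(2,2)$, form an optimal basis with $\tilde\lambda=0$ and $\tilde\mu=0$.

Rule $(W1)$ yields $\lambda=(1,1)$ and the cut $\rho\ge2-y_1-y_2$. But $\lambda=(2,2)$ gives $\rho\ge2(2-y_1-y_2)$. This is at least as strong on $P$ and strictly stronger at $(0,1,1)$. Thus Theorem 4.2 of [Wentges 1996] does not hold for every optimal basis.

The new algorithm lets all prices move. Raising $\lambda$ increases the cost that the cut predicts for closing an open facility, which is desirable. It also increases the predicted saving from opening a further one, which is not. The algorithm therefore first makes these savings as small as possible on a set $T$ of *protected* sites. It then raises $\lambda$ as far as it can without changing them. The next lemma shows that the latter requirement amounts to simple upper bounds.

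**Lemma 3.1:** *Let $\lambda\ge\lambda^0$ and $\theta=\theta_j(\lambda^0)$. Then $K_j(\lambda)=K_j(\lambda^0)$ if and only if*

$$\lambda_i\le\max\{\lambda^0_i,\ c_{ij}+\theta\}\quad\text{for all }i\in I.$$

*Proof:* If the bounds hold, then

$$K_j(\lambda)\le\varphi_j(\lambda,\theta)=\varphi_j(\lambda^0,\theta)=K_j(\lambda^0),$$

and monotonicity gives equality.

Conversely, let $K_j(\lambda)=K_j(\lambda^0)$, and let $t\ge0$ minimize $\varphi_j(\lambda,\cdot)$. Then

$$K_j(\lambda^0)\le\varphi_j(\lambda^0,t)\le\varphi_j(\lambda,t)=K_j(\lambda^0),$$

so both inequalities are equalities. The first shows $t\le\theta$. The second shows $(\lambda_i-c_{ij}-t)^+=(\lambda_i^0-c_{ij}-t)^+$ for every $i$. Hence $\lambda_i=\lambda_i^0$ or $\lambda_i\le c_{ij}+t\le c_{ij}+\theta$. □

Call $T$ *admissible* if $F\subseteq T\subseteq F\cup C$ and, in case $T=\emptyset$, also $\sum_{j\in O}\bar s_j>D$. The set $T=F\cup C$ is always admissible, because the assumptions of section 1 give $\sum_{j\in J}\bar s_j>D$.

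**Algorithm 3.1:** Construction of a cut with protected set $T$

*Notation:* Given are $\tilde y\in R$, optimal primal and dual solutions of its subproblem, and an admissible set $T$.

*Step 1:* Compute the least solution $(\lambda^-,\mu^-)$ of (2).

*Step 2:* For every $i\in I$ set
$$u_i:=\max\Big\{\lambda_i^-,\ \min_{j\in T}\big(c_{ij}+\theta_j(\lambda^-)\big)\Big\}.$$

*Step 3:* Compute the greatest solution $(\lambda^*,\mu^*)$ of (2) with $\lambda\le u$.

*Step 4:* Compute $K_j(\lambda^*)$ for all $j\in J$ and return the cut $\rho\ge g_{\lambda^*}(y)$.

Steps 1 and 3 are shortest path problems in a bipartite graph. The following implementation of Dijkstra's method solves them in linear time even if one side is much larger than the other.

**Lemma 3.2:** *Let a simple digraph with nonnegative arc lengths consist of a root and two nonempty node sets $U$ and $W$, with no arc inside $U$ or inside $W$. If every node is reachable from the root, all distances from the root can be computed in $O(|U||W|)$ operations.*

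*Proof:* Assume $|U|\le|W|$, and initialize the labels from the arcs leaving the root. To scan a node is to relax its outgoing arcs. Let $\tau$ denote the current least label of an unsettled node of $U$. Perform the following phase $|U|$ times.

(i) Split the unsettled nodes of $W$ into blocks of sizes $1,2,4,\dots$ (the last may be smaller) so that labels do not decrease from block to block. Repeated linear-time selection ([Blum et al. 1973]) does this in $O(|W|)$ operations.

(ii) Scan the blocks in order. Stop when none is left, or when the block just scanned contains a label greater than $\tau$.

(iii) Settle all nodes of $W$ with label at most $\tau$. Then settle and scan an unsettled node of $U$ with label $\tau$.

Suppose that, before a phase, all settled nodes have been scanned with exact labels. After (ii), every node of $W$ with label at most $\tau$ has been scanned with its current label. No unsettled node of $U$ then has distance below $\tau$. Otherwise, take the first unsettled node of $U$ on a shortest path to such a node. Its predecessor has been scanned with an exact label, so its own label is below $\tau$, a contradiction. It follows that all labels settled in (iii) are exact. After the last phase all of $U$ has been scanned, so the remaining labels are exact as well.

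Scanning a block cannot lower $\tau$ below the least label in that block. Therefore all scanned blocks except possibly the last are settled in (iii). A phase that settles $p$ nodes of $W$ thus scans at most $2p+1$ of them and costs $O(|W|+p|U|)$. Summing over the phases gives the bound. □

**Proposition 3.1:** *Algorithm 3.1 is well defined, takes $O(mn)$ arithmetic operations and comparisons, and yields $\lambda^*\in\Lambda$. For $\lambda\in\Lambda$ put $\Delta_j=K_j(\lambda)-K_j(\lambda^*)$. Then:*

*a) $\Delta_j\ge0$ for all $j\in T$.*

*b) If $\Delta_j=0$ for all $j\in T$, then $\lambda\le\lambda^*$, and hence $\Delta_j\le0$ for all $j\in J$.*

*c) If $\Delta_j=0$ for all $j\in O\cup T$, then $\lambda=\lambda^*$.*

*Proof:*

(i) *The graph.* Regard $\lambda_i$ and $\mu_j$ as potentials $\pi$ on the nodes $i\in I$ and $j\in O\cup F$, and add a root $r$ with $\pi(r)=0$. Each inequality of (2), and each finite bound $\lambda_i\le u_i$, has the form $\pi(w')-\pi(w)\le\ell$. Represent it by an arc $(w,w')$ of length $\ell$.

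The following facts about a solvable system of this kind are standard. If every node reaches $r$, then $-\operatorname{dist}(\cdot,r)$ is the least solution. If $r$ reaches every node, then $\operatorname{dist}(r,\cdot)$ is the greatest solution. Any solution $\pi$ gives nonnegative reduced lengths $\ell+\pi(w)-\pi(w')$.

(ii) *Step 1.* The given dual solution solves (2). Each facility node has an arc to $r$, and each customer has an arc to a facility that serves it. So the least solution exists, and $\lambda\ge\lambda^-$ for all $\lambda\in\Lambda$.

(iii) *Step 3.* The pair $(\lambda^-,\mu^-)$ solves the extended system. It remains to show that $r$ reaches every node. A facility node either has unused capacity, and then an arc from $r$, or it serves a customer and has an arc from that customer. So it suffices to reach the customers. If $T\ne\emptyset$, the finite bounds $u_i$ provide arcs from $r$ to all of them.

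Let $T=\emptyset$, so that $F=\emptyset$. Taking $\xi_i=d_i\bar s_j/D$ in (1) gives, for $\lambda\in\Lambda$,

$$Q(\tilde y)=g_\lambda(\tilde y)\le\Big(1-\frac1D\sum_{j\in O}\bar s_j\Big)\sum_id_i\lambda_i+\text{const}.$$

The bracket is negative by admissibility, so $\sum_id_i\lambda_i$ is bounded above on $\Lambda$. If some customer were unreachable, the potentials of all unreachable nodes could be raised by an arbitrary common amount without violating (2). This contradicts the bound. Hence the greatest solution exists, and $\lambda^*\in\Lambda$ by Proposition 2.1.

(iv) *Running time.* The graph has $O(mn)$ arcs. Steps 1 and 3 each use Lemma 3.2 once with reduced lengths, step 1 on the reversed graph. Steps 2 and 4 need $O(m)$ operations per site.

(v) *The assertions a)–c).* Since $\lambda^-\le\lambda^*\le u$, Lemma 3.1 gives $K_j(\lambda^*)=K_j(\lambda^-)$ for $j\in T$. Together with $\lambda\ge\lambda^-$, this proves a).

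In case b), Lemma 3.1 gives $\lambda\le u$. By Proposition 2.1, $\lambda$ extends to a solution of the system in step 3, so $\lambda\le\lambda^*$.

In case c), note that $\tilde y$ vanishes outside $O\cup T$. Thus $g_\lambda(\tilde y)=g_{\lambda^*}(\tilde y)$ gives $\sum_id_i\lambda_i=\sum_id_i\lambda_i^*$. Since $\lambda\le\lambda^*$ by b), the two vectors are equal. □

## 4 Pareto-Optimality

The main theorem is stated for a set $Y\subseteq P$, so that side constraints on the locations are included.

**Theorem 4.1:** *Let $\tilde y\in R$ and let $T$ be admissible. Given optimal primal and dual solutions of the subproblem, Algorithm 3.1 computes in $O(mn)$ operations a Benders' cut with the following properties.*

*a) The cut is tight at $\tilde y$ and defines a facet of $E$.*

*b) The cut is pareto-optimal on every $Y\subseteq P$ that satisfies $\tilde y\in\operatorname{conv}(Y)$ and the following two conditions.*

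- *$(V_1)$ Some $y^1\in\operatorname{conv}(Y)$ has $y^1_j>\tilde y_j$ for $j\in T$ and $y_j^1=\tilde y_j$ for $j\notin T$.*
- *$(V_2)$ Either $T=F\cup C$, or some $y^2\in\operatorname{conv}(Y)$ has $y^2_h<1$ for $h\in O$ and $y^2_j=0$ for $j\in C\setminus T$.*

*Proof:* Tightness and the running time were shown in Proposition 3.1. For $\lambda\in\Lambda$, the cuts $g_\lambda$ and $g_{\lambda^*}$ agree at $\tilde y$. Hence

$$g_{\lambda^*}(y)-g_\lambda(y)=\sum_j(y_j-\tilde y_j)\Delta_j.\tag{3}$$

a) Put

$$y(\varepsilon)=\tilde y+\varepsilon\mathbf 1_T-\varepsilon^2\mathbf 1_O+\varepsilon^3\mathbf 1_{C\setminus T}.$$

For small $\varepsilon>0$, all coordinates lie in $(0,1)$. Also $\sum_j\bar s_jy_j(\varepsilon)>D$: for $T\ne\emptyset$ this is due to the term of order $\varepsilon$, and for $T=\emptyset$ to admissibility. So $y(\varepsilon)$ is an interior point of $R$.

Every $\lambda\ne\lambda^*$ satisfies $g_\lambda(y(\varepsilon))<g_{\lambda^*}(y(\varepsilon))$ for all sufficiently small $\varepsilon>0$. If $\lambda\notin\Lambda$, this follows from the strict inequality at $\tilde y$. If $\lambda\in\Lambda$, then by (3) the difference equals

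$$\varepsilon\sum_{j\in T}\Delta_j-\varepsilon^2\sum_{h\in O}\Delta_h+\varepsilon^3\sum_{j\in C\setminus T}\Delta_j .$$

By Proposition 3.1, either the first sum is positive, or it vanishes and the second sum is negative. In both cases the difference is positive for small $\varepsilon$.

Now take a finite family of cuts that contains $g_{\lambda^*}$ and whose maximum on $R$ is $Q$. For one sufficiently small $\varepsilon$, the cut $g_{\lambda^*}$ strictly exceeds all other members at $y(\varepsilon)$. Thus $Q=g_{\lambda^*}$ on a neighbourhood of $y(\varepsilon)$. The cut therefore defines an $n$-dimensional face of the $(n+1)$-dimensional polyhedron $E$.

b) Let $g_\lambda\ge g_{\lambda^*}$ on $Y$, and hence on $\operatorname{conv}(Y)$. Evaluation at $\tilde y$ shows $\lambda\in\Lambda$. Evaluation of (3) at $y^1$ gives

$$\sum_{j\in T}(y^1_j-\tilde y_j)\Delta_j\le0 .$$

By Proposition 3.1a), $\Delta_j=0$ for all $j\in T$. By Proposition 3.1b), $\Delta_h\le0$ for all $h\in O$. For every $y\in[0,1]^J$ that vanishes on $C\setminus T$, equation (3) now becomes

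$$g_{\lambda^*}(y)-g_\lambda(y)=\sum_{h\in O}(1-y_h)(-\Delta_h)\ge0.\tag{4}$$

If $T=F\cup C$, then (4) holds on all of $Y$, so $g_\lambda$ does not dominate $g_{\lambda^*}$. Otherwise apply (4) to $y^2$. The left-hand side is at most $0$, which forces $\Delta_h=0$ for all $h\in O$. Proposition 3.1c) then gives $\lambda=\lambda^*$. □

For $Y=P$, both conditions can always be met.

**Corollary 4.1:** *For every $\tilde y\in\operatorname{conv}(P)$, Algorithm 3.1 with $T=F\cup C$ yields a tight, pareto-optimal cut that defines a facet of $E$. The same holds for every $T$ with $F\subseteq T\subseteq F\cup C$ and*

$$(V^*_T)\qquad\sum_{j\in(O\cup T)\setminus\{h\}}s_j\ge D\quad\text{for all }h\in O.$$

*Proof:* If $T=\emptyset$ satisfies $(V^*_T)$, then $\mathbf 1_{O\setminus\{h\}}\in R$ for $h\in O$, so $T$ is admissible. The vector $y^1=\mathbf 1_{O\cup T}\ge\tilde y$ lies in $P$ and satisfies $(V_1)$. Under $(V_T^*)$, the average of the vectors $\mathbf 1_{(O\cup T)\setminus\{h\}}$, $h\in O$, serves as $y^2$. If $O=\emptyset$, take $y^2=y^1$. □

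For binary $\tilde y$ and $T=\emptyset$, condition $(V_T^*)$ is $(V^*)$. If $(V^*)$ fails, one may protect just enough closed sites to obtain $(V_T^*)$. If no such choice exists, $T=C$ still works.

Theorem 4.1 also covers common side constraints:

- If $\mathbf 1_J\in Y$, then $T=F\cup C$ works for every $\tilde y\in\operatorname{conv}(Y)$. This includes precedence relations $y_k\le y_l$ and lower bounds on the number of open facilities.
- If $Y=\{y\in P:\sum_jy_j\le p\}$ and $\tilde y\in Y$ has $|O|<p$, then $T=C$ works. Take for $y^1$ the average of the vectors $\mathbf 1_{O\cup\{j\}}$, $j\in C$, or $\tilde y$ if $C=\emptyset$.
- For the same $Y$ and $|O|=p$, the choice $T=\emptyset$ works under $(V^*)$.

Wentges' rules turn out to be the two extreme choices of $T$, provided that the capacity prices are unique. Uniqueness holds in particular when the transportation problem with the fictitious customer has a nondegenerate optimal basis.

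**Corollary 4.2:** *Let $\tilde y\in P$, and suppose that the capacity prices $\tilde\mu$ are unique.*

*a) Under $(V^*)$, rule $(W1)$ returns the cut of Algorithm 3.1 for $T=\emptyset$.*

*b) Rule $(W2)$ returns the cut of Algorithm 3.1 for $T=C$, whether or not $(V^*)$ holds.*

*In both cases the cut is pareto-optimal and defines a facet of $E$.*

*Proof:* Let $(\lambda,\mu)$ solve (2). If $\tilde x_{ij}>0$, then $\tilde x_{ik}<d_i$ for every other open $k$, and so

$$c_{ij}+\mu_j\le\lambda_i\le c_{ik}+\mu_k .$$

Put $\lambda'_i=\min_{j\in O}(c_{ij}+\mu_j)$. Then $(\lambda',\mu)$ is dual feasible for the ordinary transportation problem and complementary to $\tilde x$. Hence $\mu=\tilde\mu$.

With $\mu=\tilde\mu$, system (2) says $k_i\le\lambda_i\le z_i$ for a customer served by one facility, and $\lambda_i=k_i=z_i$ for a customer served by several. Therefore

$$\Lambda=\{\lambda:k_i\le\lambda_i\le z_i\ \ \forall i\in I\}.\tag{5}$$

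It follows that $\lambda^-=\tilde\lambda$ and $\lambda_i^*=\min\{z_i,u_i\}$. For $T=\emptyset$ this is $(W1)$. For $T=C$ one has $u_i=\max\{k_i,e_i\}$, which gives $(W2)$. Now apply Corollary 4.1. □

Part a) is Wentges' theorem with an assumption that excludes Example 3.1. Part b) supplies a guarantee for a variant of his second algorithm, for which [Wentges 1996] proves none.

## 5 Complexity Results

Two further improvements suggest themselves. One might keep rule $(W1)$ and replace $(V^*)$ by an efficiently testable necessary and sufficient condition. Or one might ask for a cut that no valid inequality dominates. Both aims lead to NP-hard problems. The instances below satisfy the convention $d_i\le s_j$ of [Wentges 1996].

**Theorem 5.1:** *It is NP-hard to decide whether the cut of rule $(W1)$ is pareto-optimal, even if $|O|=2$ and the capacity prices are unique. It is also NP-hard to compute a pareto-optimal Benders' cut that is nowhere on $P$ below that cut.*

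*Proof:* The reduction is from SUBSET SUM ([Garey and Johnson 1979]). Let $a_1,\dots,a_q$ and $b\le\sum_la_l$ be positive integers, with $q\ge2$. Put $M=1+\sum_la_l$ and $B=qM+b$.

(i) *The instance.* The set $C$ consists of $q$ sites with capacities $M+a_l$ and $q$ sites with capacity $M$. Some subset of $C$ has total capacity $B$ if and only if some of the $a_l$ sum to $b$.

Customer $0$ has demand $M$. Customers $1,\dots,q+1$ each have demand $(B+1)/(q+1)\le M$. Thus $D=M+B+1$. The open facilities $h$ and $h'$ have capacities $D+1$ and $M+1$. All costs are zero, except that $c_{ih'}=1$ for $i\ge1$.

Serving everyone from $h$ is optimal and leaves both open facilities with unused capacity. So $\tilde\mu=0$ is unique. By (5), $\Lambda=\{0\}\times[0,1]^{q+1}$. Rule $(W1)$ selects $\hat\lambda=(0,1,\dots,1)$. Since $s_k\le B+1$ for $k\in C$, its cut is

$$\hat g(y)=(B+1)(1-y_h)-\sum_{k\in C}s_ky_k .$$

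(ii) *No subset of $C$ has capacity $B$.* Every $y\in P$ with $y_h=0$ satisfies $\sum_{k\in C}s_ky_k\ge D-s_{h'}=B$, and hence $\sum_{k\in C}s_ky_k\ge B+1$. Thus $\hat g\le0$ on $P$, strictly at $\mathbf 1_J$. The cut $g_0\equiv0$ dominates $\hat g$.

(iii) *A subset $A\subseteq C$ has capacity $B$.* Then $y'=\mathbf 1_{A\cup\{h'\}}\in P$ and $\hat g(y')=1$. Let $g_\lambda\ge\hat g$ on $P$. Evaluation at $\tilde y$ gives $\lambda\in\Lambda$. Put $L=\sum_id_i\lambda_i$. Taking $\xi_0=0$ and $\xi_i=d_is_k/(B+1)$ for $i\ge1$ in (1) shows $K_k(\lambda)\ge Ls_k/(B+1)$ for $k\in C$. Since $K_{h'}(\lambda)\ge0$,

$$1\le g_\lambda(y')\le L-\frac{LB}{B+1}=\frac L{B+1}.$$

The only element of $\Lambda$ with $L\ge B+1$ is $\hat\lambda$. So $\hat g$ is pareto-optimal, which proves the first assertion.

(iv) A pareto-optimal cut that is nowhere on $P$ below $\hat g$ equals $\hat g$ on $P$ if and only if $\hat g$ is pareto-optimal. The set $P$ contains $\mathbf 1_J$ and all $\mathbf 1_{J\setminus\{j\}}$. Equality on $P$ can therefore be tested by comparing coefficients. This proves the second assertion. □

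Call an affine function $\ell$ *valid* if $\ell\le Q$ on $P$. Valid functions may exceed $Q$ at fractional points, as the cuts of [Fang et al. 2026a] can. For submodular functions, [Iyer and Bilmes 2015] show that testing a given tight linear upper bound is NP-hard. The next theorem shows that, for $(CFLP)$, it is hard to produce any undominated tight bound at all.

**Theorem 5.2:** *Given an instance and $\tilde y\in P$, it is NP-hard to compute a valid $\ell$ with $\ell(\tilde y)=Q(\tilde y)$ that is not dominated on $P$ by another valid function. This holds even if $(V^*)$ is satisfied and $s_j=D$ for all $j$.*

*Proof:* Let $G$ be a graph with vertex set $V$, $|V|=N\ge1$, and let $\alpha$ be the size of a largest stable set. Approximating $\alpha$ within any constant factor is NP-hard ([Arora and Safra 1998]).

(i) *The instance.* There are sites $a_v$ and $b_v$ for every $v\in V$, and one further site $o$. The sites $a_v$ and $o$ are open. All demands are $1$ and all capacities are $D$. Thus $P$ consists of all nonzero binary vectors, and $(V^*)$ holds. The customers are as follows.

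- For each edge $vw$, one customer has cost $0$ at $a_v$ and $a_w$, and cost $N^2$ elsewhere.
- For each edge $vw$, one customer has cost $0$ at $b_v$ and $b_w$, and cost $N^2$ elsewhere.
- For each pair $(v,w)\in V\times V$, one customer has cost $0$ at $b_w$, cost $1$ at $a_v$, and cost $2$ elsewhere.

For $y\in P$, let $S=\{v:y_{a_v}=0\}$ and $W=\{w:y_{b_w}=1\}$. Let $\eta(X)$ count the edges inside $X\subseteq V$. Adding the three groups gives

$$Q(y)=N^2\eta(S)+N^2\Big(\eta(V)-\sum_{w\in W}\deg w+\eta(W)\Big)+(N-|W|)(N+|S|).$$

Hence

$$Q(y)=\ell_0(y)+N^2\big(\eta(S)+\eta(W)\big)-|S||W|$$

for an explicitly known affine function $\ell_0$ with $\ell_0(\tilde y)=Q(\tilde y)$.

(ii) *The valid functions.* Every affine function that is tight at $\tilde y$ has the form

$$\ell(y)=\ell_0(y)-\sum_{v\in S}\beta_v-\sum_{w\in W}\gamma_w-\delta(1-y_o).$$

It is valid if and only if $\beta,\gamma,\delta\ge0$ and

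$$\sum_{v\in S}\beta_v+\sum_{w\in W}\gamma_w\ge|S||W|\quad\text{for all stable sets }S,W.\tag{6}$$

The signs are forced by the points that differ from $\tilde y$ in one coordinate, and (6) by the points with $y_o=1$. These conditions suffice because $|S||W|\le N^2$ takes care of sets that are not stable.

(iii) *Reading off $\alpha$.* Let $\ell$ be valid, tight and undominated, and let $\tau$ be the largest entry of $\beta$ and $\gamma$. Taking for both $S$ and $W$ a largest stable set in (6) gives $2\alpha\tau\ge\alpha^2$.

Suppose that $\beta_v>\alpha$ for some $v$. Lowering $\beta_v$ to $\alpha$ preserves (6): for $S\ni v$, add $\alpha\ge|W|$ to the inequality for $S\setminus\{v\}$ and $W$. The new function is valid and dominates $\ell$, a contradiction. The same argument applies to $\gamma$.

Thus $\alpha/2\le\tau\le\alpha$, and $\ell$ yields an approximation of $\alpha$ within the factor $2$. □

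In these instances $P$ is full-dimensional, so a valid function that defines a facet of $\operatorname{conv}\{(y,\rho):y\in P,\ \rho\ge Q(y)\}$ is undominated. The facet property of Theorem 4.1 therefore cannot be transferred from $E$ to this integer hull in polynomial time, unless $\mathrm P=\mathrm{NP}$.

In summary, a tight pareto-optimal Benders' cut is available at every point of $\operatorname{conv}(P)$ for $O(mn)$ operations beyond the solution of the subproblem. The results concern the strength and cost of a single cut. No computational experiments were made, and the effect of the choice of $T$ on the number of iterations remains to be studied.
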